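\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Net}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Score}{\mathtt{Score}}
\newcommand{\med}{\operatorname{median}}

\title{When Overhead Pays: Asymptotic Bit Rates for\\ Grouped Key Cache Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The QJL quantizer compresses each key of a KV cache separately and preserves all $n$ attention scores of a query up to a factor $1\pm\varepsilon$. We ask how many bits this guarantee needs when keys may be encoded in groups of size $g$. Our setting is asymptotic: norms are bounded by a fixed $r$, $n\to\infty$, $\varepsilon\to0$ subpolynomially, and the failure probability $\delta\to0$ at most polynomially fast. For dimension $d\gg\varepsilon^{-2}\log n$ and $g\le(n/\delta)^{2\sqrt2-2}$, we prove that the optimum is
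\[
(1+o(1))\,\frac{r^4}{4\varepsilon^2}\left(\sqrt{\log_2\frac n\delta}+\sqrt{\log_2\frac n{g\delta}}\right)^2
\]
bits per key, including all per-group overhead. Within this range, grouping beats every token-wise quantizer in the worst case by a factor that reaches $2$. Groups of size $n^{o(1)}$ gain nothing to first order. For $d=\Theta(\varepsilon^{-2}\log n)$ and every $g$, our upper and lower bounds differ by less than $0.11$ bit per coordinate, and they match in two explicit regimes. The results are information-theoretic, and our encoders are not efficient.
\end{abstract}

\section{Introduction}
A transformer keeps the key and value embeddings of past tokens in a cache, and for long contexts this cache dominates its memory use. Quantization is a standard remedy. KIVI~\cite{kivi}, for example, processes keys in groups and stores constants adapted to each group. Zandieh, Daliri and Han~\cite{qjl} proposed QJL to avoid this overhead. It stores the norm of each key and the signs of $m$ random projections. For embeddings of bounded norm, $m=O(\varepsilon^{-2}\log n)$ signs preserve all $n$ attention scores of a query up to a factor $1\pm\varepsilon$. The quantizers at the core of RaBitQ~\cite{rabitq}, TurboQuant~\cite{turbo} and fast QJL~\cite{fqjl} also treat each vector separately.

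Bounds for estimating many inner products simultaneously are known up to constant factors. Alon and Klartag~\cite{ak} obtained them for all pairs among $n$ vectors. Molinaro, Woodruff and Yaroslavtsev~\cite{mwy} showed that solving $n$ separate instances of several sketching problems costs an extra factor $\log n$ per instance. Sharp constants are known for mean squared error, in correlation estimation~\cite{hlps} and in products of Gaussian matrices~\cite{op}. Other work bounds the price of ignoring the query covariance~\cite{hop}, or the space needed for the attention output rather than the scores~\cite{chen}.

These results do not decide whether the design principle of QJL is optimal for its own guarantee. Adapting to a group helps on structured keys, but can it help in the worst case? We show that it can, because all $n$ inner products share one query.

\subsection{Overview of Contributions}
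Let $m^*$ be the least number of bits per key that achieves the QJL guarantee with failure probability $\delta$, for embeddings in $\RR^d$ of norm at most $r$ and groups of size $g$. Put
\begin{equation}\label{eq:par}
\tau=\frac{\varepsilon}{r^2},\quad L=\ln\frac n\delta,\quad L_g=\ln\frac n{g\delta},\quad P=\frac{2L}{\tau^2d},\quad \chi=\frac14\left(1+\sqrt{L_g/L}\right)^2.
\end{equation}
All our results assume that $n\to\infty$ with $r$ fixed, $g$ dividing $n$, and
\begin{equation}\label{eq:regime}
n^{-o(1)}\le\varepsilon=o(1),\qquad n^{-O(1)}\le\delta=o(1),\qquad P=O(1).
\end{equation}
The last condition says that $d=\Omega(\varepsilon^{-2}\log n)$. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that
\begin{equation}\label{eq:main}
(1-o(1))\frac d2\log_2\max\{1+\chi P,\varphi_-(P)\}\le m^*\le(1+o(1))\frac d2\log_2\max\{1+\chi P,\varphi_+(P)\},
\end{equation}
where
\[
\varphi_-(P)=\begin{cases}e^{P/e},&P\le e,\\ P,&P\ge e,\end{cases}\qquad\qquad \varphi_+(P)=\frac P2+\sqrt{1+\frac{P^2}4}.
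\]

\paragraph{High dimension.} If $P\to0$ and $\chi\ge1/2$, the two sides of \eqref{eq:main} agree and
\[
m^*=(1+o(1))\,\chi\,\tau^{-2}\log_2(n/\delta).
\]
The condition $\chi\ge1/2$ is the same as $g\le(n/\delta)^{2\sqrt2-2}$, so this is the formula in the abstract. Token-wise quantization has $\chi=1$ and serves as our baseline; our subject is the dependence on $g$. For $\chi<1/2$ we locate the optimal coefficient only between $\max\{\chi,1/e\}$ and $1/2$.

For comparison, the QJL error on orthogonal unit vectors is exactly $\Nc(0,\pi/(2m))$, so a union bound gives QJL the coefficient $\pi\ln2\approx2.18$. We also note that Theorem~3.6 of~\cite{qjl} is stated with $r^2$ in place of $r^4$. Its proof needs $r^4$, and so does every quantizer, by \eqref{eq:main}.

\paragraph{A constant number of bits per coordinate.} For $P=\Theta(1)$, the two sides of \eqref{eq:main} differ by less than $0.11$ bit per coordinate, since $\frac12\log_2(\varphi_+/\varphi_-)$ peaks at $P=\sqrt{e^2-4}$ with value about $0.106$. They agree when $(1-\chi)(2+\chi P)\le1$. Theorem~\ref{thm:whole} shows that the other branch of the lower bound is attained too. If $g=n$, $\delta\ge n^{-o(1)}$ and $P\ge4$, then
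\[
m^*=(1+o(1))\,\tfrac d2\log_2P,
\]
against $\frac d2\log_2(1+P)$ for token-wise quantization. The condition $P\ge4$ corresponds to at least one bit per coordinate.

\paragraph{Why groups help.} Suppose that many keys of a group are correlated with one direction. Storing that direction and subtracting it costs no more bits than it saves on the residuals. Once no such direction remains, any query is strongly correlated with only $n^{o(1)}$ residuals per group. For these few keys, a union bound over roughly $n/g$ events suffices. The other keys have small inner products, so their estimates can be shrunk towards zero. A clipped shrinkage rule serves both kinds without knowing which is which.

\section{Preliminaries: Attention Scores from a Grouped Cache}
For keys $k_1,\dots,k_n\in\RR^d$ and a query $q\in\RR^d$, let $\Score(i)=e^{\ip q{k_i}}/\sum_je^{\ip q{k_j}}$.

\begin{definition}[Grouped quantizer]
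Split the keys into $n/g$ consecutive groups of size $g$. A quantizer with $m$ bits per key maps each group to $\lfloor gm\rfloor$ bits, using only that group's keys and a shared random seed. The decoder receives all the codes, the seed and the unquantized query, and outputs $n$ numbers $\widetilde\Score(i)$. For all fixed keys and every fixed query of norm at most $r$, we require
\[
\Pr\left[\,|\widetilde\Score(i)-\Score(i)|\le\varepsilon\,\Score(i)\text{ for all }i\in[n]\,\right]\ge1-\delta.
\]
The least possible $m$ is denoted $m^*$.
\end{definition}

The seed is free, like the projection matrix of QJL. Everything that depends on the keys is counted. The estimates need not sum to exactly one.

From now on we divide all embeddings by $r$. They lie in the unit ball, and the logits are $r^2\rho_i$ with $\rho_i=\ip q{k_i}$. We assume \eqref{eq:regime} throughout, so $L=\Theta(\ln n)$. Inside proofs, lengths are measured in nats.

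\section{Lower Bound for Grouped Quantizers}
We will plant a key at an intermediate correlation with the query. Whatever the decoder answers there, it gives the same answer, with a probability we can bound from below, at a correlation where that answer is wrong. Shifting a correlation by a common random component is an idea from~\cite{hlps,hlps2}.

\begin{definition}[$t$-pair]
Let $0\le t<1$. Draw $U$ uniformly from the unit sphere $S^{d-1}$, and draw $X',Y'$ independently and uniformly from the unit sphere of $U^\perp$. We call
\[
X=\sqrt t\,U+\sqrt{1-t}\,X',\qquad Y=\sqrt t\,U+\sqrt{1-t}\,Y'
\]
a $t$-pair. Both vectors are uniform on $S^{d-1}$, and $\rho:=\ip XY=t+(1-t)\ip{X'}{Y'}$.
\end{definition}

Let $\nu_t$ be the density of $\rho$ for a $t$-pair, and $\nu$ its density for independent uniform vectors. A coordinate of a uniform point of $S^{d-1}$ has density $\Theta(\sqrt d)(1-z^2)^{(d-3)/2}$. If $P=\Theta(1)$, then $d\tau^2=\Theta(L)$ and $\ln d=o(L)$. Hence, uniformly for $t,|\rho|=O(\tau)$,
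\begin{equation}\label{eq:dens}
\nu_t(\rho)=e^{-d(\rho-t)^2/2+o(L)},\qquad \nu(\rho)=e^{-d\rho^2/2+o(L)}.
\end{equation}

\begin{lemma}[Moving the inner product]\label{lem:move}
Let $P=\Theta(1)$, $1\le\omega=O(1)$ and $0\le t,\Delta=O(\tau)$, and fix $\alpha\in(0,1)$. Let $(X,Y)$ be a $t$-pair. Let $T$ be generated from $X$ with independent randomness, and suppose $X$ has conditional density $p_T$ relative to the uniform measure. Let $E$ be an event whose conditional probability given $(T,U,X,Y)$ depends only on $(T,Y)$. If $\Pr[E,\ p_T(X)\le\omega^{d/2}]\ge\alpha$, then for a large enough constant $K$ and either sign,
\[
\Pr\left[E,\ \Delta<\pm(\rho-t)<K\tau\right]\ge e^{-\omega d\Delta^2/2-o(L)}.
\]
The $o(L)$ term does not depend on $T$ or $E$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the uniform probability measure on $S^{d-2}$. We first show that if $\sigma(A)\ge\frac\alpha8\omega^{-d/2}$ and $\sigma(B)\ge\frac\alpha8$, then
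\begin{equation}\label{eq:sets}
(\sigma\otimes\sigma)\left\{(x,y)\in A\times B:\ip xy>\tfrac\Delta{1-t}\right\}\ge\beta\,\sigma(A),\qquad \beta=e^{-\omega d\Delta^2/2-o(L)}.
\end{equation}

\begin{fact}[Spherical rearrangement~\cite{bt}]
For any $c$, among subsets $A,B$ of a sphere with given measures, the measure of $\{(x,y)\in A\times B:\ip xy>c\}$ is largest for caps with a common center.
\end{fact}

Applying this to $A$ and the complement of $B$, we may assume that $A$ and $B$ are caps centered at $e_1$ and $-e_1$. Fix $\eta>0$. The set where $1-x_1^2<1/(\omega+\eta)$ has measure $O(\sqrt d)(\omega+\eta)^{-d/2}$, so at least half of $A$ lies outside it. By Chebyshev's inequality, at least half of $B$ has $|y_1|=O(d^{-1/2})=o(\tau)$. Write
\[
\ip xy=x_1y_1+\sqrt{(1-x_1^2)(1-y_1^2)}\;\zeta,
\]
where $\zeta$ is independent of $(x_1,y_1)$ and is distributed as a coordinate on $S^{d-3}$. On the two halves it suffices that $\zeta\ge\sqrt{\omega+\eta}\,\Delta+o(\tau)$, which has probability $e^{-(\omega+\eta)d\Delta^2/2-o(L)}$. Since $\eta$ is arbitrary and $d\Delta^2=O(L)$, this proves \eqref{eq:sets}.

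The joint law of $(T,U,X',Y')$ has density $p_T(X)$ relative to the law in which $T$ is independent of the other three. For fixed $(T,U)$, define functions on the unit sphere of $U^\perp$ by
\[
F(x')=p_T(x)\,\mathbf 1\{p_T(x)\le\omega^{d/2}\},\qquad H(y')=\Pr[E\mid T,Y=y],
\]
and let $\bar F,\bar H$ be their averages. With $T$ and $U$ independent, we have $\E\bar F\le1$, $\bar H\le1$ and $\E[\bar F\bar H]\ge\alpha$. Therefore
\[
\E\left[\bar F\,\mathbf 1\{\bar F\ge\alpha/4,\ \bar H\ge\alpha/4\}\right]\ge\alpha/2.
\]
Fix $(T,U)$ with $\bar F,\bar H\ge\alpha/4$. The set $B=\{H\ge\alpha/8\}$ has measure at least $\alpha/8$. In the decomposition $F=\int_0^{\omega^{d/2}}\mathbf 1\{F>s\}\,ds$, level sets of measure below $\frac\alpha8\omega^{-d/2}$ contribute at most $\alpha/8\le\bar F/2$ to $\bar F$. Apply \eqref{eq:sets} to the other level sets and average over $(T,U)$. This gives $\Pr[E,\ \rho-t>\Delta]\ge\alpha^2\beta/32$.

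Replacing $B$ by $-B$ gives the other sign. Finally, $\Pr[|\rho-t|\ge K\tau]\le e^{-dK^2\tau^2/2+o(L)}$, which is $o(\beta)$ for large $K$.
\end{proof}

\subsection{From One Key to the Whole Cache}
Errors on different keys may occur together, so their probabilities cannot simply be added. We add the probabilities that each key is the \emph{first} one to be estimated wrongly.

\begin{theorem}[Lower bound]\label{thm:lower}
Under \eqref{eq:regime}, $m^*\ge(1-o(1))\frac d2\log_2\max\{1+\chi P,\varphi_-(P)\}$.
\end{theorem}
\begin{proof}
Consider a quantizer with $R$ nats per key. We show that when $P=\Theta(1)$,
\[
\text{(a)}\ \ e^{2R/d}\ge P-o(1),\qquad\qquad \text{(b)}\ \ e^{2R/d}\ge1+\chi P-o(1)\ \text{ if }\chi\ge1/e.
\]
This suffices. If $P$ is below a constant $c$, restrict all inputs to a subspace of dimension $\lfloor Pd/c\rfloor$, where the parameter $P$ becomes $c+o(1)$. With $c=e$, (a) gives the bound with $\varphi_-$. Part (b) gives $R\ge(1-o(1))\frac{Pd}{2c}\ln(1+\chi c)$, and we let $c\to0$. For $\chi<1/e$ we have $1+\chi P\le\varphi_-(P)$, so (b) is not needed. In proving (a) and (b), we may assume $R=O(d)$.

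\emph{From scores to inner products.} Let $q$ be uniform on the sphere. Suppose that, given $q$, the keys are independent, at most $2n/L+1$ of them form $t$-pairs with $q$ for values $t\le3\tau$, and the rest are uniform. Then $\E[e^{r^2\rho_j}\mid q]$ is $1+O(\tau)$ for the former keys and $1+O(1/d)$ for the latter. By Hoeffding's inequality, except with probability $o(\delta)$,
\[
\frac1n\sum_je^{r^2\rho_j}=1+O\left(\tau/L+1/d+n^{-1/3}\right)=1+o(\tau).
\]
Set $a_i=r^{-2}\ln(n\widetilde\Score(i))$, or $a_i=0$ if the logarithm is undefined. There is thus a number $\tilde\tau=(1+o(1))\tau$, the same for all these distributions, such that $\max_i|a_i-\rho_i|\le\tilde\tau$ except with probability $\delta+o(\delta)$. Call $i$ \emph{wrong} if $|a_i-\rho_i|>\tilde\tau$, and let $F_i$ be the event that $i$ is the first wrong index.

\emph{The hard distribution.} Mark each group independently with probability $1/L$. In a marked group, one uniformly chosen key forms a $2\tilde\tau$-pair with $q$. All remaining keys are uniform and independent of $q$. We also use two modifications of the group containing $i$. Under $\Pr_i$ it is unmarked. Under $\Pr_{i,t}$, key $i$ forms a $t$-pair with $q$ and the other keys of the group are independent of $q$.

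More than $2n/L$ groups are marked with probability at most $e^{-n/(3L)}=o(\delta)$. So under all these distributions, with $t\le2\tilde\tau$, a wrong index exists with probability at most $2\delta$. The events $F_i$ are disjoint, and hence
\begin{equation}\label{eq:sum}
2\delta\ge\sum_{i=1}^n\left(\frac12\Pr\nolimits_i[F_i]+\frac1{gL}\Pr\nolimits_{i,2\tilde\tau}[F_i]\right).
\end{equation}

\emph{Keys with little information.} Let $T_i$ consist of the seed, the code of the group of $i$, and the keys preceding $i$ in that group. In each of our distributions the keys of one group are i.i.d.\ uniform. By the chain rule, the mutual informations $I(k_i;T_i)$ sum to at most $gR$ over a group. Let $p_{T_i}$ be the conditional density of $k_i$. Since $x\ln(1/x)\le1$, we have $\E(\ln p_{T_i}(k_i))_+\le I(k_i;T_i)+1$.

Fix $\eta\in(0,1)$ and put $\omega=e^{2(1+\eta)(R+1)/d}$. By Markov's inequality, $\Pr[p_{T_i}(k_i)\le\omega^{d/2}]$ averages at least $\eta/2$ over $i$. It is therefore at least $\eta/4$ for at least $\eta n/4$ indices, which we call \emph{good}.

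For a threshold $b$, let $E_i^+$ be the event that no $j<i$ is wrong and $a_i>b$. Define $E_i^-$ likewise with $a_i\le b$. These events are determined by $T_i$, $q$ and the keys of the other groups, and those keys are generated from $q$ with independent randomness. As $\delta\to0$, for each good $i$ one of $E_i^\pm$ satisfies the hypotheses of Lemma~\ref{lem:move} under $\Pr_{i,t}$, with $\alpha=\eta/10$. By rotation invariance, $\Pr[E_i^\pm\mid\rho_i]$ is the same function of $\rho_i$ under $\Pr_i$ and under every $\Pr_{i,t}$. We may thus pass between these distributions using \eqref{eq:dens}.

\emph{Proof of (a).} Take $t=b=0$ and $\Delta=\tilde\tau$. Both $E_i^+\cap\{\rho_i<-\tilde\tau\}$ and $E_i^-\cap\{\rho_i>\tilde\tau\}$ imply $F_i$. Since $d\tau^2/2=L/P$, every good $i$ has $\Pr_i[F_i]\ge e^{-\omega L/P-o(L)}$. Now \eqref{eq:sum} gives $\omega\ge P-o(1)$. Let $\eta\to0$.

\emph{Proof of (b).} Take $b=\tilde\tau$ and $t=\tilde\tau/\sqrt\chi$, so that $2\tilde\tau-t=t\sqrt{L_g/L}$. Put $\theta=(\omega-1)/(\chi P)$.

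If the lemma applies to $E_i^+$, use it with $\Delta=t$ and the negative sign. On the resulting event $\rho_i<0$, so $F_i$ holds, and $\nu/\nu_t\ge e^{dt^2/2-o(L)}$. Hence
\[
\Pr\nolimits_i[F_i]\ge e^{-(\omega-1)dt^2/2-o(L)}=e^{-\theta L-o(L)}.
\]
If it applies to $E_i^-$, use $\Delta=2\tilde\tau-t$ and the positive sign. Now $\rho_i>2\tilde\tau$, so $F_i$ holds, and $\nu_{2\tilde\tau}/\nu_t\ge e^{d\Delta^2/2-o(L)}$. Hence
\[
\Pr\nolimits_{i,2\tilde\tau}[F_i]\ge e^{-(\omega-1)d\Delta^2/2-o(L)}=e^{-\theta L_g-o(L)}.
\]
One of the two cases occurs for at least $\eta n/8$ indices. By \eqref{eq:sum}, either $\theta L\ge L-o(L)$ or $\theta L_g\ge L_g-o(L)$. Since $\chi\ge1/e$ implies $L_g=\Omega(L)$, both give $\theta\ge1-o(1)$. Letting $\eta\to0$ proves (b).
\end{proof}

\section{Key Cache Quantization via Shared Directions}
Both of our decoders compute an unbiased estimate $y$ of an inner product $\rho$ and a second estimate $b$, and then clip $b$ to an interval around $y$. When $b$ is a multiple of $y$, this is the limited translation rule of Efron and Morris~\cite{em}. For $h\ge0$, the value $a=\med(b,y-h,y+h)$ satisfies
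\begin{equation}\label{eq:clip}
|a-\rho|\le|y-\rho|+h\qquad\text{and}\qquad|a-\rho|\le\max\{|b-\rho|,\ |y-\rho|-h\}.
\end{equation}
The second bound holds because $\min\{b,y+h\}\le a\le\max\{b,y-h\}$.

\begin{lemma}[From inner products to scores]\label{lem:scores}
Suppose that $|a_i-\rho_i|\le(1+o(1))\tau$ and $|y_i-\rho_i|=O(\tau)$ uniformly in $i$, and that $\frac1n\sum_i|y_i-\rho_i|=o(\tau)$. Then $e^{r^2a_i}/\sum_je^{r^2y_j}$ approximates every $\Score(i)$ with relative error $(1+o(1))\varepsilon$.
\end{lemma}
\begin{proof}
The numerator has relative error at most $(1+o(1))\varepsilon$. Every $e^{r^2\rho_j}$ is $\Theta(1)$, so the denominator has relative error $O(\frac1n\sum_j|y_j-\rho_j|)=o(\varepsilon)$.
\end{proof}

Error $(1+o(1))\varepsilon$ is enough for our upper bounds. We can run a scheme with $(1-\eta)\varepsilon$ for any fixed $\eta>0$, which changes the bounds by a factor $1+O(\eta)$.

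We may also assume $d\le D:=\lceil L/\tau^4\rceil=n^{o(1)}$. Otherwise, apply a shared Johnson--Lindenstrauss projection to $\RR^D$. Except with probability $O(n)e^{-\Omega(D\tau^3)}=o(\delta)$, it changes all squared norms and all $\rho_i$ by at most $\tau^{3/2}$. Rescaling into the unit ball costs another $o(\tau)$. The upper bound in \eqref{eq:main} is nondecreasing in $d$, so the reduction loses nothing.

Define
\[
w=\max\{1+\chi P,\varphi_+(P)\},\qquad R=\frac d2\ln w,\qquad s=\frac1{(w-1)d},\qquad \kappa=\frac1{2ws}.
\]
Then $w-1=\Theta(P)$, $s=\Theta(\tau^2/L)$, and $\kappa,R=\Theta(L/\tau^2)$. We have $2sL=\tau^2P/(w-1)$, and $w\ge\varphi_+(P)$ is equivalent to $w-1/w\ge P$. Therefore
\begin{equation}\label{eq:two}
\frac{\sqrt{2sL}+\sqrt{2sL_g}}2\le\tau\qquad\text{and}\qquad 2sL\cdot\frac w{w+1}\le\tau^2.
\end{equation}
Fix a $\tau^2$-net $\Net$ of the unit sphere with $|\Net|\le(3/\tau^2)^d$. Let $N=\lceil C_0(d\ln(1/\tau)+\ln n)\rceil=n^{o(1)}$ for a large constant $C_0$. The first stage of the encoder is a form of matching pursuit~\cite{mz}.

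\begin{lemma}[Removing shared directions]\label{lem:dict}
For any group of keys there are residuals $u_i$ in the unit ball such that the vectors $k_i-u_i$ can be stored exactly in $\kappa\sum_i(1-\|u_i\|^2)+O(1)$ nats, and for all $\|q\|\le1$ and $b\ge0$,
\begin{equation}\label{eq:count}
\#\{i:|\ip q{u_i}|\ge b\}\le2\max\left\{N,\ g\,e^{2-\kappa(b-2\tau^2)_+^2}\right\}.
\end{equation}
\end{lemma}
\begin{proof}
Start with $u_i=k_i$. Suppose there are $z\in\Net$ and a multiple $\lambda\in(0,1]$ of $\tau^2$ such that $I=\{i:\ip z{u_i}\ge\lambda\}$ has size at least $\max\{N,ge^{2-\kappa\lambda^2}\}$. Record $(z,\lambda,I)$, subtract $\lambda z$ from $u_i$ for all $i\in I$, and repeat.

Each affected squared norm decreases by at least $\lambda^2\ge\tau^4$, so the process stops. Writing $z$, $\lambda$, $|I|$ and a continuation flag takes at most $N$ nats, including rounding to whole bits. A record therefore costs at most
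\[
N+\ln\binom g{|I|}\le|I|\left(2+\ln\frac g{|I|}\right)\le\kappa\lambda^2|I|.
\]
This is at most $\kappa$ times the decrease of $\sum_i\|u_i\|^2$. Summing over the records gives the length bound.

Inequality \eqref{eq:count} is trivial unless $q\ne0$ and $2\tau^2<b\le1$. In that case, for each sign choose $z\in\Net$ within $\tau^2$ of $\pm q/\|q\|$, and let $\lambda$ be the largest multiple of $\tau^2$ not exceeding $b-\tau^2$. Then $\pm\ip q{u_i}\ge b$ implies $\ip z{u_i}\ge\lambda\ge b-2\tau^2$, and the stopping condition gives the claim.
\end{proof}

The next lemma recovers this overhead. It is an instance of coding by rejection sampling~\cite{hjmr}.

\begin{lemma}[Coding a residual]\label{lem:res}
With shared randomness, any $u$ in the unit ball can be encoded in at most $R-\kappa(1-\|u\|^2)+o(R)$ nats by a prefix-free code. The law of the decoded vector $\hat u$ is within total variation distance $3e^{-2L}$ of $\Nc(u,sI)$.
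\end{lemma}
\begin{proof}
Let $\ell$ be the log-density of $\Nc(u,sI)$ relative to $\Nc(0,wsI)$. For a standard Gaussian vector $G$,
\[
\ell(u+\sqrt s\,G)=R-\kappa(1-\|u\|^2)+2\kappa\sqrt s\,\ip uG+\kappa\left(1-\|G\|^2/d\right).
\]
We have $\kappa s\le1/2$, $\kappa/d\le1/2$ and $\Pr[\|G\|^2<d-2\sqrt{dx}]\le e^{-x}$. So, except with probability $2e^{-2L}$, the displayed quantity is at most
\[
\ell_0=R-\kappa(1-\|u\|^2)+5\sqrt{\kappa L}.
\]
Here $\sqrt{\kappa L}=o(R)$, and $\ell_0>0$ because $\kappa=\frac d2(1-1/w)\le R$.

The seed supplies i.i.d.\ candidates from $\Nc(0,wsI)$. Accept a candidate $c$ with probability $e^{\ell(c)-\ell_0}\mathbf 1\{\ell(c)\le\ell_0\}$. The first accepted candidate has law $\Nc(u,sI)$ conditioned on $\ell\le\ell_0$. Its index exceeds $\lceil4Le^{\ell_0}\rceil$ with probability at most $e^{-2L}$, in which case we use index $1$. An Elias code for the index has length at most $\ell_0+o(R)$.
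\end{proof}

\begin{algorithm}[h]
\caption{Grouped key cache quantizer}\label{alg}
\textbf{Encoding a group.} Store the records of Lemma~\ref{lem:dict}. Encode each residual $u_i$ by Lemma~\ref{lem:res}, with independent randomness for each key.

\smallskip
\textbf{Estimating the scores of $q$.} Put $h=(\sqrt{2sL}-\sqrt{2sL_g})/2$.
\begin{enumerate}
\item Compute $y_i'=\ip q{\hat u_i}$ and $a_i'=\med\left(\frac w{w+1}y_i',\ y_i'-h,\ y_i'+h\right)$.
\item Add the known value $\ip q{k_i-u_i}$ to $y_i'$ and $a_i'$ to obtain $y_i$ and $a_i$.
\item Return $\widetilde\Score(i)=e^{r^2a_i}/\sum_je^{r^2y_j}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Under \eqref{eq:regime}, $m^*\le(1+o(1))\frac d2\log_2\max\{1+\chi P,\varphi_+(P)\}$.
\end{theorem}
\begin{proof}
The terms $\kappa(1-\|u_i\|^2)$ in Lemmas~\ref{lem:dict} and~\ref{lem:res} cancel. Hence Algorithm~\ref{alg} always uses at most $(1+o(1))gR$ nats per group.

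Fix $q$, and put $\rho_i'=\ip q{u_i}$ and $\xi_i=y_i'-\rho_i'$. At a cost of $3ne^{-2L}=o(\delta)$ in probability, the $\xi_i$ are independent centered Gaussians of variance at most $s$. Let $j(i)\in[g]$ be the rank of $|\rho_i'|$ within its group, in decreasing order. The ranks do not depend on the $\xi_i$. Put $\Lambda=\ln(L(1+\ln g))=o(L)$. By a union bound,
\begin{equation}\label{eq:rank}
\frac{\xi_i^2}{2s}\le L_g+\ln j(i)+\Lambda\qquad\text{for all }i,
\end{equation}
except with probability $\frac ng\sum_{j\le g}e^{-L_g-\Lambda}/j\le\delta/L$. Assume that \eqref{eq:rank} holds.

If $j(i)\le2N$, then $|\xi_i|\le\sqrt{2sL_g}+o(\tau)$. The first inequalities of \eqref{eq:clip} and \eqref{eq:two} give $|a_i'-\rho_i'|\le(1+o(1))\tau$.

If $j(i)>2N$, then \eqref{eq:count} gives $j(i)\le2ge^{2-\kappa(|\rho_i'|-2\tau^2)_+^2}$. As $L_g+\ln g=L$, inequality \eqref{eq:rank} yields
\[
\frac{\xi_i^2}{2s}+\frac{(|\rho_i'|-2\tau^2)_+^2}{2ws}\le(1+o(1))L.
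\]
By the Cauchy--Schwarz inequality and \eqref{eq:two},
\[
\left|\frac w{w+1}y_i'-\rho_i'\right|\le\frac{w|\xi_i|+|\rho_i'|}{w+1}\le\sqrt{\frac{2sLw}{w+1}}+o(\tau)\le(1+o(1))\tau.
\]
Also $|\xi_i|-h\le\sqrt{2sL}-h+o(\tau)\le(1+o(1))\tau$. The second inequality of \eqref{eq:clip} gives $|a_i'-\rho_i'|\le(1+o(1))\tau$ in this case too.

Finally, $\max_i|\xi_i|=O(\tau)$ by \eqref{eq:rank}. By Gaussian concentration, $\frac1n\sum_i|\xi_i|\le2\sqrt s=o(\tau)$ except with probability $e^{-n/2}$. Lemma~\ref{lem:scores} completes the proof.
\end{proof}

\section{Quantizing the Whole Cache at One Bit per Coordinate or More}
We now attain the rate $\frac d2\ln P$. By volume, this is the rate needed to cover a ball of radius $\sqrt{Pd}$ by balls of radius $\sqrt d$. We show that for $P\ge4$ the same rate forces the error into any prescribed symmetric convex set of standard Gaussian measure at least $1/2$. The code has two stages. The first gives short names to the points that make the second expensive, and the two effects cancel.

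\begin{lemma}[Coding into a convex set]\label{lem:cover}
Let $4\le P=O(1)$, and let $C\subseteq\RR^d$ be a closed symmetric convex set of standard Gaussian measure at least $1/2$. There is a prefix-free code with shared randomness, depending only on $C$ and $P$, with the following properties for every $x$ with $\|x\|^2\le Pd$. Its expected length is at most $\frac d2\ln P+O(\sqrt d)$. The decoder obtains vectors $Y_1,Y_2$ such that
\[
V:=x-Y_1\sim\Nc\left(\tfrac2Px,\ (2-\tfrac4P)I\right),
\]
and, given $V$, the error $Z:=x-Y_1-Y_2$ has law $\Nc(V,I)$ conditioned on $C$.
\end{lemma}
\begin{proof}
We use two published results.

\begin{fact}[Channel simulation~\cite{hjmr,leg}]\label{fact:sim}
Suppose that an encoder and a decoder share randomness and a distribution $Q$. For any distribution $\mu$ known to the encoder, with $K=\mathrm{KL}(\mu\|Q)<\infty$, a prefix-free message of expected length $K+O(\ln(K+2))$ lets both obtain the same exact sample of $\mu$.
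\end{fact}

\begin{fact}[Reverse hypercontractivity~\cite{borell}]\label{fact:rh}
Let $G,G'$ be independent standard Gaussian vectors, $F\ge0$ and $0<p<1/2$. Then $\|\E[F(G)\mid G+G']\|_{2p-1}\ge\|F(G)\|_p$, where $\|X\|_p=(\E X^p)^{1/p}$.
\end{fact}

Put $c(v)=\Pr[v-G\in C]$ and
\[
\psi(v)=\ln\frac1{c(v)}-\frac{\|v\|^2}4+\frac d2(1-\ln2),\qquad F(z)=\mathbf 1_C(z)\,e^{(\|z\|^2-d)/2}.
\]
Bayes' formula gives $\E[F(G)\mid G+G'=v]=(2/e)^{d/2}e^{\|v\|^2/4}c(v)=e^{-\psi(v)}$. Take $p=d^{-1/2}$ and $a=1-2p$. By Chebyshev's inequality, $C\cap\{\|z\|^2\ge d-3\sqrt d\}$ has Gaussian measure at least $1/4$. So $\|F(G)\|_p\ge e^{-3\sqrt d}$, and Fact~\ref{fact:rh} yields
\begin{equation}\label{eq:psi}
\E_{v\sim\Nc(0,2I)}\,e^{a\psi(v)}\le e^{3\sqrt d}.
\end{equation}

\emph{First stage.} For $y\in\RR^d$, let $V'(y)=\frac2{P-2}\,y+\sqrt{2-\frac4{P-2}}\;G$. This is where we need $P\ge4$. Let $Q$ have density proportional to $\E_Ge^{a\psi(V'(y))}$ relative to $Q_0=\Nc(0,(P-2)I)$. If $y\sim Q_0$, then $V'(y)\sim\Nc(0,2I)$, so the normalizing constant is at most $e^{3\sqrt d}$ by \eqref{eq:psi}.

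Use Fact~\ref{fact:sim} with reference $Q$ to send $Y_1\sim\mu=\Nc((1-\frac2P)x,(2-\frac4P)I)$. Comparing means and variances shows that $V'(Y_1)$ has the same law as $V=x-Y_1$. Moreover,
\[
\mathrm{KL}(\mu\|Q_0)=\frac d2\left(\ln\frac P2-1+\frac2P\right)+\frac{(P-2)\|x\|^2}{2P^2}\le\frac d2\ln\frac P2.
\]
Jensen's inequality now gives $\mathrm{KL}(\mu\|Q)\le\frac d2\ln\frac P2-a\,\E\psi(V)+3\sqrt d$.

\emph{Second stage.} With reference $\Nc(0,I)$, send a standard Gaussian vector $Y_2$ conditioned on $V-Y_2\in C$. Then $Z$ has the required law. Since $\E\|V\|^2\le2d$, the expected divergence is
\[
\E\ln\frac1{c(V)}\le\E\psi(V)+\frac d2\ln2.
\]
The two divergences sum to at most $\frac d2\ln P+2p\,\E\psi(V)+3\sqrt d$. Symmetry of $C$ gives $c(v)\ge\frac12e^{-\|v\|^2/2}$. Hence $\E\psi(V)\le O(d)$, and the length bound follows.
\end{proof}

The first stage also supplies an unbiased estimate. For a unit vector $q$, put $y=\frac P{P-2}\ip q{Y_1}$. Its error $\xi=y-\ip qx$ is a centered Gaussian of variance $2P/(P-2)\le4$.

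\begin{lemma}[The two estimates rarely fail together]\label{lem:tail}
For all $t,h>0$,
\[
\Pr\left[|\ip qZ|>t+h,\ |\xi|>4h\right]\le e^{-h^2/2}\Pr\left[|\ip qZ|>t\right].
\]
\end{lemma}
\begin{proof}
The centered Gaussian $\zeta=\ip q{V-\E V}$ has variance at most $2$, and $|\xi|\le2|\zeta|$. Condition on the component of $V$ orthogonal to $q$, which is independent of $\zeta$. Given $\zeta$, the law $\mu_\zeta$ of $\ip qZ$ has density proportional to $e^{-(z-\zeta)^2/2}f(z)$, where $f$ does not depend on $\zeta$. The function $f$ is log-concave, because marginals of log-concave functions are log-concave~\cite{prekopa}.

The likelihood ratio of $\mu_{\zeta+h}$ to $\mu_\zeta$ is increasing. Its ratio to the translate of $\mu_\zeta$ by $h$ is proportional to $f(z)/f(z-h)$, which is nonincreasing. So corresponding quantiles of $\mu_\zeta$ and $\mu_{\zeta+h}$ differ by at most $h$.

For $|\zeta|>2h$, put $\zeta'=\zeta-h\operatorname{sign}\zeta$. Then $\mu_\zeta\{|z|>t+h\}\le\mu_{\zeta'}\{|z|>t\}$. The Gaussian density at $\zeta$ is at most $e^{-3h^2/4}$ times the density at $\zeta'$, and the map $\zeta\mapsto\zeta'$ is injective on this range. Integrating over $\zeta$ proves the lemma.
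\end{proof}

\begin{theorem}[Optimal rate for a single group]\label{thm:whole}
Assume \eqref{eq:regime}, $g=n$, $\delta\ge n^{-o(1)}$ and $P\ge4$. Then $m^*=(1+o(1))\frac d2\log_2P$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, note that $d=\Theta(L/\tau^2)=n^{o(1)}$. The decoder can round the direction of the query to $\Net$ at a cost of $\tau^2$ and multiply its estimates by $\|q\|$. We may thus assume $q\in\Net$. Put $x_i=\sqrt{Pd}\,k_i$. On this scale the target error $\tau$ becomes $t=\sqrt{2L}$.

\emph{Choosing the convex set.} For $W\subseteq\Net$ with $|W|\le n/d$, let
\[
C_W=\{z:|\ip vz|\le t\text{ for all }v\in W\}.
\]
Its Gaussian measure is at least $1-ne^{-L}\ge1/2$. Encode the $x_i$ independently by Lemma~\ref{lem:cover} with $C=C_W$, and let $f(W,q)=\sum_i\Pr[|\ip q{Z_i}|>t]$.

\begin{fact}[Nets for halfspaces~\cite{hw}]
For any distribution $\mu$ on a finite subset of $\RR^d$ and $0<\beta<1/2$, some $O(\frac d\beta\ln\frac d\beta)$ points of its support meet every open halfspace of $\mu$-measure greater than $\beta$.
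\end{fact}

Thus, for some $\beta=O(d^2\ln n/n)$, every distribution $\mu$ on $\Net$ admits such a set $W$ with $|W|\le n/d$. For $z\in C_W$, the halfspaces $\{q:\pm\ip qz>t\}$ miss $W$. Therefore $\E_{q\sim\mu}f(W,q)\le2\beta n$. By the minimax theorem for finite games, there is a distribution of $W$, depending on the keys, with $\E_Wf(W,q)\le2\beta n$ for every $q\in\Net$. The encoder samples $W$ from it and stores $W$ in $O(n\ln(1/\tau))=o(nd)$ nats.

\emph{Accuracy.} Fix $q$. Put $M=2\beta nL/\delta=n^{o(1)}$ and $h=\sqrt{2\ln(ML/\delta)}=o(t)$. By Markov's inequality, $f(W,q)\le M$ except with probability $\delta/L$. By Lemma~\ref{lem:tail}, except with a further probability $\delta/L$, every key satisfies
\[
|\ip q{Z_i}|\le t+h\qquad\text{or}\qquad|\xi_i|\le4h.
\]
The $\xi_i$ are independent centered Gaussians of variance at most $4$. So, except with probability $o(\delta)$, we also have $\max_i|\xi_i|\le2t+o(t)$ and $\frac1n\sum_i|\xi_i|=O(1)=o(t)$. Set
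\[
a_i=\med\left(\ip q{Y_{1,i}+Y_{2,i}},\ y_i-t,\ y_i+t\right).
\]
In either of the two cases, \eqref{eq:clip} gives $|a_i-\ip q{x_i}|\le t+o(t)$. After rescaling, Lemma~\ref{lem:scores} applies.

\emph{Fixed length.} A point of a $\tau^2$-net of the unit ball takes $B=O(d\ln(1/\tau))=n^{o(1)}$ nats to store. If the message for a key is longer than $B$, store a flag and the nearest net point instead, and use that point for both estimates. Its error is $o(t)$ on our scale, so the conclusions above persist. Given $W$, the lengths are now independent and $O(B)$, with means at most $\frac d2\ln P+O(\sqrt d)$. By Hoeffding's inequality, their sum exceeds its mean by $n$ with probability $e^{-\Omega(n/B^2)}=o(\delta)$. We count that event as a failure.
\end{proof}

\section{Practical Considerations}
\paragraph{Computation.} Our encoders search exponentially large nets and candidate lists, and they must see a whole group before encoding it. They establish limits on memory and are not proposed for deployment. As in the guarantee for QJL, the query is independent of the seed.

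\paragraph{Group size.} If $g=n^{o(1)}$, then $\chi\to1$, and \eqref{eq:main} shows that grouping does not improve the leading term. In our asymptotic setting this supports the choice made in QJL against small groups of fixed size. A first-order gain in the worst case requires groups of polynomial size.

\paragraph{The remaining range.} Outside the matching regimes listed in Section~1.1, we prove only \eqref{eq:main}. In particular, for $P\to0$, $g=n$ and $\delta\ge n^{-o(1)}$, the coefficient of $\tau^{-2}\log_2n$ lies between $1/e$ and $1/2$. We do not determine it.

\end{document}
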